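\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\NON}{\mathcal N}
\newcommand{\MM}{\mathcal M}
\newcommand{\UU}{\mathcal U}
\newcommand{\KK}{\mathcal K}
\newcommand{\bB}{\mathbf B}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{Most Maximally Monotone Operators\\ Cannot Be Split}
\author{Claude}
\date{Autonomous unpublished manuscript}
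\maketitle

\begin{abstract}\noindent
Splitting methods find a zero of a monotone operator by writing the operator as a sum of simpler ones. We show that for most maximally monotone operators, in the sense of Baire category, no such sum exists. In a real Hilbert space of dimension at least two, every monotone summand of a typical operator $A$ is a multiple of $A$ plus a skew affine mapping. From dimension three on, the same is true on every connected open set. We also show that most nonexpansive mappings of $\RR^n$, $n\ge2$, are prime under composition, so that most resolvents are Douglas--Rachford operators only in a trivial way.
\end{abstract}

{\small\noindent{\bfseries Mathematics Subject Classification:} Primary 47H05, 47H09; Secondary 54E52, 52C25.}

\section{Introduction}

Let $X$ be a real Hilbert space, not necessarily separable. An operator $A\colon X\rightrightarrows X$ is \emph{monotone} if $\scal{x-y}{u-v}\ge0$ for all $(x,u),(y,v)$ in its graph $\gr A$. We write $\MM(X)$ for the maximally monotone operators and $\NON(X)$ for the nonexpansive mappings $X\to X$. The \emph{resolvent} and the \emph{reflected resolvent} of $A$ are $J_A:=(\Id+A)^{-1}$ and $R_A:=2J_A-\Id$. Following Wang \cite{wang}, we put $\|T\|_r:=\sup_{\|x\|\le r}\|Tx\|$ and use the metrics
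\[
\rho(T_1,T_2):=\sum_{m=1}^\infty\frac1{2^m}\frac{\|T_1-T_2\|_m}{1+\|T_1-T_2\|_m},\qquad \tilde\rho(A,B):=\rho(R_A,R_B)
\]
on $\NON(X)$ and $\MM(X)$. A property holds for \emph{most} elements if it holds on a residual set.

Wang proved that most $A\in\MM(X)$ have a unique zero, to which the iterates of $J_A$ converge uniformly on bounded sets. In practice $J_A$ is seldom available, and one looks for a splitting $A=B+C$ into monotone operators that are easier to handle \cite{BC,lions}. Some splittings always exist. Call $x\mapsto Sx+b$ \emph{skew affine} if $S$ is bounded and linear with $S^*=-S$. Such a mapping and its negative are both monotone, so it can be moved from one summand to the other.

\begin{definition}
A monotone mapping $A\colon X\to X$ is indecomposable on an open set $U$ if, whenever $B,C\colon U\to X$ are monotone and $A=B+C$ on $U$, there are $\lambda\in[0,1]$ and a skew affine mapping $S$ such that $B=\lambda A+S$ on $U$.
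\end{definition}

No regularity is required of $B$ and $C$. Allowing them to be set-valued changes nothing, because $Bx+Cx$ is a singleton only if $Bx$ and $Cx$ are. Indecomposability on $X$ says that $A$ spans an extreme ray of the cone of monotone mappings, modulo skew affine ones.

\emph{We prove that
(i) if $\dim X\ge2$, most maximally monotone operators are indecomposable on $X$;
(ii) if $\dim X\ge3$, most are indecomposable on every connected open set;
(iii) if $2\le\dim X<\infty$, most reflected resolvents are not compositions of two nonexpansive mappings unless one of the two is an isometry.
Statement (i) fails on the line, (ii) fails in the plane, and (iii) fails in infinite dimensions.}

Asplund \cite{asplund} decomposed monotone mappings into a subdifferential and an \emph{acyclic} part, one from which no nonconstant subdifferential can be split off. Borwein and Wiersma \cite{BW} gave an explicit nonlinear acyclic operator, but such operators remain poorly understood; see \cite{combettes,LRY,shugart}. Statement (i) excludes all nontrivial summands, not only subdifferentials. Its closest predecessor is the theorem of Johansen \cite{johansen} and Bronshtein \cite{bronshtein} that extremal convex functions are dense in finite dimensions $n\ge2$. That theorem concerns convex summands only, and the gradient of a strictly convex function always has nontrivial monotone summands on a ball (Example~\ref{ex:grad}). For finite subsets of the plane, Rote, Santos and Streinu \cite{RSS} found all extreme rays of the cone of monotone mappings, which they call expansive motions. On the nonexpansive side, Kirchheim, Spadaro and Sz\'ekelyhidi \cite{KSS} showed that typical mappings in $\RR^n$ preserve the lengths of curves, and Bargetz, Dymond and Pirk \cite{BDP} studied their convex decompositions. Belk and Connelly, and Cheng, Tan and Zheng \cite{CTZ}, found finite contractions of $\RR^n$ that cannot be performed continuously in fewer than $2n$ dimensions. As far as we know, (i)--(iii) are new.

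We shall use the following known results.

\begin{fact}[Wang]\label{f:wang}{\rm\cite[Section 2]{wang}}
The spaces $(\NON(X),\rho)$ and $(\MM(X),\tilde\rho)$ are complete, and $A\mapsto R_A$ is an isometry between them. The operators $A$ for which both $A$ and $A^{-1}$ are strongly monotone are dense in $\MM(X)$.
\end{fact}

These dense operators are everywhere defined and Lipschitz.

\begin{fact}\label{f:basic}{\rm(See \cite{BC}.)}
\begin{enumerate}
\item Every monotone operator has a maximally monotone extension. Every continuous monotone mapping $X\to X$ is maximally monotone.
\item A monotone operator is locally bounded in the interior of its domain. If $A\in\MM(\RR^n)$, its domain contains the interior of the convex hull of that domain.
\item {\rm(Kirszbraun)} A nonexpansive mapping from a subset of $X$ to $X$ extends to a member of $\NON(X)$.
\end{enumerate}
\end{fact}

We also use Minty's observation that, for $A$ continuous on an open set $U\ni x$,
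\begin{equation}\label{e:minty}
\scal{y-x}{Ay-v}\ge0\ \text{ for all $y$ in a dense subset of $U$}\quad\Longrightarrow\quad v=Ax.
\end{equation}
To see it, extend the inequality to all $y\in U$, take $y=x+te$ and let $t\downarrow0$.

\begin{fact}[Rote, Santos \& Streinu]\label{f:rss}{\rm\cite[Proposition 2.8, Theorem 3.1, Lemma 3.2]{RSS}}
Let $P\subset\RR^2$ be a finite set of at least three points, no three collinear. Every monotone mapping $P\to\RR^2$ is the sum of a skew affine mapping and finitely many monotone mappings $B$, each of which satisfies $\scal{x-y}{Bx-By}=0$ on all edges $[x,y]$ of the convex hull of $P$ but at most one.
\end{fact}

Section~\ref{s:main} proves (i) and (ii). Section~\ref{s:prime} is independent of it and proves (iii).

\medskip
\noindent{\bf Notation.} $\bB_r$ is the closed ball of radius $r$ about $0$. The norm of $\RR^n$ is also written $|\cdot|$. Symmetric matrices are viewed as bilinear forms and ordered as such. We fix a smooth, even, compactly supported probability density $\eta$ on $\RR^n$ and set $\eta_r:=r^{-n}\eta(\cdot/r)$.

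\section{Main results}\label{s:main}

The plan is as follows. The nearest point mapping of a suitable lattice has only trivial summands. We imprint this mapping, at a small scale, on a smooth monotone mapping $F$. In the limit, the symmetric derivative of any summand becomes a scalar function times that of $F$, and a differential equation forces this function to be constant. Three-dimensional slices then carry the result to every Hilbert space of higher dimension.

We first pass to a convenient residual subset of $\MM(X)$. Let $\UU(X)$ consist of the monotone mappings $X\to X$ that are uniformly continuous on bounded sets. They are bounded on bounded sets. For $A,B\in\UU(X)$ and $x=J_Az$ we have $x=J_B(x+Bx)$, so
\begin{equation}\label{e:res}
\|J_Bz-J_Az\|\le\|Bx-Ax\|.
\end{equation}
Call $A\colon X\to X$ \emph{tame} if it is Lipschitz and strongly monotone, and $A-K\Id$ is constant outside a bounded set for some $K>0$.

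\begin{lemma}[denseness of tame operators]\label{l:tame}
Tame operators are dense in $\MM(X)$.
\end{lemma}
\begin{proof}
By Fact~\ref{f:wang} it suffices to approximate a Lipschitz, strongly monotone $A\colon X\to X$. Put $\chi_r(x):=\min\{1,\max\{0,r+1-\|x\|\}\}$ and
\[
A_r:=\chi_{r+1}A+K(1-\chi_r)\Id,
\]
where $K$ exceeds the Lipschitz constant of $\chi_{r+1}A$. The second term is the Lipschitz gradient of a radial convex function. So $A_r$ is strongly monotone along segments in $\bB_{r+1}$. It is also strongly monotone along segments outside the interior of $\bB_{r+1}$, where it equals $\chi_{r+1}A+K\Id$. Every segment is a union of at most three such segments, so $A_r$ is tame. As $A_r=A$ on $\bB_r$, \eqref{e:res} gives $A_r\to A$.
\end{proof}

\begin{lemma}[generic continuity]\label{l:U}
\begin{enumerate}
\item Let $A\in\UU(X)$ have modulus of continuity $\omega$ on $\bB_{r+1}$, let $s\ge\|\Id+A\|_{r+1}$ and $0<t\le1$. If $B\in\MM(X)$ and $\|J_B-J_A\|_s\le\delta\le t/2$, then
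\[
\|v-Ax\|\le3(\omega(t)+\delta)\quad\text{whenever }x\in\bB_r,\ v\in Bx.
\]
\item $\UU(X)$ is residual in $\MM(X)$, and its relative topology is that of uniform convergence on bounded sets.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $v-Ax=de$ with $d\ge0$ and $\|e\|=1$. Put $y:=x+te$, $y':=J_B(y+Ay)$ and $w':=y+Ay-y'\in By'$. Then $\|y'-y\|=\|w'-Ay\|\le\delta$, and
\[
0\le\scal{y'-x}{w'-v}\le(t+\delta)(\omega(t)+\delta)-(t-\delta)d.
\]

(ii) The statement on topologies follows from (i) and \eqref{e:res}. Let $G_m$ be the set of $B\in\MM(X)$ for which some $A\in\UU(X)$ satisfies $\|v-Ax\|\le1/m$ whenever $x\in\bB_m$ and $v\in Bx$. By (i), the interior of $G_m$ contains the dense set $\UU(X)$.

Let $B\in\bigcap_mG_m$ and $x\in X$. The points $x_\gamma:=J_{\gamma B}x$ stay bounded as $\gamma\downarrow0$. Since $B$ maps bounded sets to bounded sets, so do $v_\gamma:=(x-x_\gamma)/\gamma\in Bx_\gamma$. Hence $x_\gamma\to x$, and by maximality a weak cluster point of $v_\gamma$ lies in $Bx$. Thus $B$ is everywhere defined and is a uniform limit on bounded sets of members of $\UU(X)$. So $B\in\UU(X)$.
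\end{proof}

In particular, a countable intersection of dense open subsets of $\UU(X)$ is residual in $\MM(X)$.

Next we work in $\RR^n$. The \emph{strain} of a locally integrable mapping $F$ is the distribution $EF:=\frac12(DF+DF^{\mathsf T})$. If $F$ is monotone, mollification shows that $EF\ge0$, so $EF$ is a matrix-valued Radon measure. Every strain $\mu$ satisfies Saint-Venant's equations
\begin{equation}\label{e:sv}
\partial_a^2\mu(b,b)+\partial_b^2\mu(a,a)-2\partial_a\partial_b\mu(a,b)=0\qquad(a,b\in\RR^n).
\end{equation}

\begin{definition}
For a locally integrable monotone $F\colon\RR^n\to\RR^n$ and an open set $U$, let $\KK(F,U)$ be the set of symmetric matrix-valued measures $\mu$ on $U$ that satisfy \eqref{e:sv} and $0\le\mu\le EF$. We call $F$ rigid on $U$ if $\KK(F,U)=\{\lambda EF:\lambda\in[0,1]\}$.
\end{definition}

Rigidity on $\RR^n$ is preserved by adding a skew affine mapping, and by the substitution $F\mapsto L^{\mathsf T}F(z+L\,\cdot)$ with $L$ invertible. Suppose that $F$ is rigid on a convex open set $U$, and that $F=B+C$ there with $B,C$ continuous and monotone. Then $EB\in\KK(F,U)$, so $E(B-\lambda F)=0$ for some $\lambda$. Mollifying and integrating along segments gives
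\begin{equation}\label{e:prop}
\scal{x-y}{Bx-By}=\lambda\scal{x-y}{Fx-Fy}\qquad(x,y\in U).
\end{equation}

\begin{lemma}[compactness]\label{l:compact}
Let $F_j\to F$ in $L^1_{\rm loc}(\RR^n)$, all these mappings being monotone. Let $\mu_j\in\KK(F_j,U_j)$, where each compact subset of $U$ lies in $U_j$ for large $j$. Then a subsequence of $(\mu_j)$ converges in distributions on $U$ to a member of $\KK(F,U)$.
\end{lemma}
\begin{proof}
For a test function $\varphi\ge0$ on $U$, the numbers $\int\varphi\,d\operatorname{tr}\mu_j\le-\int\scal{F_j}{\nabla\varphi}$ are bounded. So a subsequence converges weakly as measures. Both \eqref{e:sv} and the inequalities pass to the limit.
\end{proof}

Let $\Lambda$ be the equilateral triangular lattice if $n=2$, and the body-centred cubic lattice if $n=3$. Its Voronoi cells are regular hexagons or truncated octahedra. In both tilings every \emph{ridge}, that is, every face of dimension $n-2$, lies in exactly three cells and three facets. Let $Vx$ be a point of $\Lambda$ nearest to $x$. Then $V$ is monotone, and $W:=V-\Id$ is bounded and, off the facets, $\Lambda$-periodic. Propagating a ratio through faces where three cells meet, as we do next, goes back to the work of Shephard \cite{shephard} on polytopes and of Johansen \cite{johansen} on convex functions.

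\begin{proposition}[rigidity of the lattice mapping]\label{p:lattice}
For $n\in\{2,3\}$, $V$ is rigid on $\RR^n$.
\end{proposition}
\begin{proof}
The strain $EV$ is carried by the facets. On the facet $\Phi$ between the cells of $p$ and $q$ it equals $c_\Phi\,\nu\otimes\nu$ times surface measure, where $c_\Phi=|q-p|$ and $\nu=(q-p)/c_\Phi$. This density has rank one. Hence every $\mu\in\KK(V,\RR^n)$ is $\lambda EV$ for a function $\lambda$ on the facets with $0\le\lambda\le1$. Equation \eqref{e:sv} says that
\begin{equation}\label{e:test}
\sum_\Phi c_\Phi\int_\Phi\lambda\,\partial^2_{\scal\nu ba-\scal\nu ab}\,\varphi=0
\end{equation}
for all test functions $\varphi$. Take $\varphi$ supported near a relative interior point of $\Phi$, with $b=\nu$ and $a$ parallel to $\Phi$. This shows that $\lambda$ agrees on $\Phi$ with an affine function.

Let $\Phi_1,\Phi_2,\Phi_3$ be the facets containing a ridge $Y$, with weights $c_i$ and affine functions $\lambda_i$. Let $\tau_i$ be the unit vector normal to $Y$ that points into $\Phi_i$. In \eqref{e:test}, take for $a,b$ an orthonormal basis of the plane normal to $Y$, and take $\varphi$ supported near a relative interior point of $Y$. Integration by parts gives
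\[
\sum_{i=1}^3c_i\int_Y\big(\varphi\,\partial_{\tau_i}\lambda_i-\lambda_i\,\partial_{\tau_i}\varphi\big)=0.
\]
The values and the normal derivatives of $\varphi$ on $Y$ can be chosen independently. Therefore
\[
\sum_ic_i\lambda_i\tau_i=0\quad\text{and}\quad\sum_ic_i\partial_{\tau_i}\lambda_i=0\quad\text{on }Y.
\]
The case $\mu=EV$ gives $\sum_ic_i\tau_i=0$, and up to a factor this is the only linear relation among the $\tau_i$. So $\lambda_1=\lambda_2=\lambda_3$ on $Y$, and $\partial_{\tau_i}\lambda_i=\scal g{\tau_i}$ for some vector $g$ normal to $Y$. In other words, $\lambda$ agrees on $\Phi_1\cup\Phi_2\cup\Phi_3$ with a single affine function $\ell_Y$ on $\RR^n$.

If $n=2$, the value of $\lambda$ at each vertex is thus the mean of its values at the three neighbouring vertices. The honeycomb graph is recurrent, so the bounded harmonic function $\lambda$ is constant.

If $n=3$, let $Y,Y'$ be two edges of a cell with a common vertex. Exactly three edges of the cell meet at that vertex. All three lie in the two facets of the cell containing $Y$, and likewise for $Y'$. So $\ell_Y=\ell_{Y'}$ on these three edges, which affinely span $\RR^3$. By connectedness all the $\ell_Y$ coincide. Being bounded on the facets, this affine function is constant.
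\end{proof}

\begin{proposition}[imprinting the lattice]\label{p:imprint}
Let $n\in\{2,3\}$ and let $F\colon\RR^n\to\RR^n$ be smooth and tame. There are smooth monotone mappings $F_j\to F$, uniformly on $\RR^n$, with the following property. If $U$ is open, $\mu_j\in\KK(F_j,U)$, and $\mu_j\to\mu$ in distributions along a subsequence, then $\mu=\lambda EF$ for some $\lambda\in L^\infty(U)$.
\end{proposition}
\begin{proof}
The field $M:=EF$ is bounded and uniformly continuous, and $M\ge cI$ for some $c>0$. Below, $C$ denotes constants depending only on $F$, $W$ and $\eta$. Put $W_j:=(1-1/j)\,W*\eta_{1/j}$. These mappings are smooth, periodic and uniformly bounded, and $EW_j\ge-(1-1/j)I$.

Tile $\RR^n$ by cubes $Q$ with centres $x_Q$ and side $h_j\le1/j$, so small that $M\ge M(x_Q)-\frac c{2j}I$ on $Q$. Let $\chi_Q$ be translates of one smooth function with values in $[0,1]$, supported in the interior of $Q$ and equal to $1$ on the concentric cube of side $(1-2^{-j})h_j$. With $L_Q:=M(x_Q)^{1/2}$, define
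\[
F_j(x):=F(x)+\varepsilon_j\sum_Q\chi_Q(x)\,L_QW_j(L_Qx/\varepsilon_j).
\]
Then $|F_j-F|\le C\varepsilon_j$, and on $Q$
\[
EF_j\ge M-(1-1/j)M(x_Q)-C\varepsilon_j\|\nabla\chi_Q\|_\infty I\ge\Big(\frac c{2j}-C\varepsilon_j\|\nabla\chi_Q\|_\infty\Big)I.
\]
Choose $0<\varepsilon_j\le4^{-j}h_j$ so that the right side is nonnegative. Then $F_j$ is monotone.

Now let $\mu_j\to\mu$ as in the statement; we restrict $j$ to the subsequence. Since $0\le\mu_j\le EF_j$, each $\mu_j$ is a locally bounded function. Fix $r\ge1$ and put $m_j:=\mu_j*\eta_{r\varepsilon_j}$. On each compact subset of $U$ this is defined for large $j$, and $m_j\to\mu$ in distributions. Moreover,
\begin{equation}\label{e:bound}
0\le m_j\le M*\eta_{r\varepsilon_j}+E(F_j-F)*\eta_{r\varepsilon_j}\le CI.
\end{equation}
Let $\Pi(x)$ be the orthogonal projection of the symmetric matrices onto the complement of $M(x)$. It depends smoothly on $x$.

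\medskip\noindent{\sl Claim.} For almost every $x\in U$, $\limsup_j|\Pi(x)m_j(x)|\le C/r$.

By the Borel--Cantelli lemma, almost every $x$ lies, for all large $j$, in the cube of side $(1-2^{1-j})h_j$ concentric with some $Q=Q_j$. Fix such an $x\in U$. Then $\chi_Q=1$ on the ball of radius $2^{j-1}\varepsilon_j$ about $x$. So for $|y|\le2^{j-1}$,
\[
G_j(y):=\frac{F_j(x+\varepsilon_jy)-F(x)}{\varepsilon_j}=\frac{F(x+\varepsilon_jy)-F(x)}{\varepsilon_j}+L_QW_j(L_Qx/\varepsilon_j+L_Qy).
\]
We have $L_Q\to L:=M(x)^{1/2}$. Every subsequence has a further one along which $L_Qx/\varepsilon_j$ converges modulo $\Lambda$, say to $z$. Along it, $G_j$ converges almost everywhere and locally boundedly to
\[
G(y):=DF(x)y+LW(z+Ly)=LV(z+Ly)+(DF(x)-M(x))y-Lz.
\]
By Proposition~\ref{p:lattice}, $G$ is rigid on $\RR^n$. Also $\mu_j(x+\varepsilon_j\,\cdot)\in\KK(G_j,(U-x)/\varepsilon_j)$. By Lemma~\ref{l:compact}, along a further subsequence these fields converge to $\theta EG$ with $\theta\in[0,1]$. Hence
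\[
m_j(x)=\int\eta_r(y)\,\mu_j(x+\varepsilon_jy)\,dy\longrightarrow\theta\int\eta_r\,dEG.
\]
Since $G-DF(x)$ is bounded by $C$, the last integral differs from $M(x)$ by at most $C/r$. This proves the Claim.

\medskip
By the Claim, \eqref{e:bound} and Fatou's lemma, $|\scal{\Pi\mu}\varphi|\le(C/r)\int|\varphi|$ for every test field $\varphi$. Letting $r\to\infty$ gives $\Pi\mu=0$. As $0\le\mu\le M$, we conclude that $\mu=\lambda M$ with $0\le\lambda\le1$.
\end{proof}

The difference between dimensions two and three appears in the next step.

\begin{proposition}[constancy of the factor]\label{p:factor}
Let $U=\RR^2$, or let $U$ be an open ball about $0$ in $\RR^3$. Every tame mapping on that space is a uniform limit of smooth tame mappings $F$ with the following property: if $\lambda\in L^\infty(U)$ and $\lambda EF$ satisfies \eqref{e:sv} on $U$, then $\lambda$ is constant.
\end{proposition}
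\begin{proof}
After mollification we may start from a smooth tame $F$. Let $M:=EF$, and denote derivatives of $\lambda$ by subscripts. Since $M$ itself satisfies \eqref{e:sv}, the equations for $\lambda M$ read
\begin{multline}\label{e:lam}
\lambda_{aa}M(b,b)+\lambda_{bb}M(a,a)-2\lambda_{ab}M(a,b)\\
+2\lambda_a\big(\partial_aM(b,b)-\partial_bM(a,b)\big)+2\lambda_b\big(\partial_bM(a,a)-\partial_aM(a,b)\big)=0.
\end{multline}
Sum over the pairs $(a,b)=(e_i,e_k)$, $i<k$, of the standard basis. The result is a linear equation with smooth coefficients, no zeroth order term, and principal matrix $(\operatorname{tr}M)I-M>0$. By elliptic regularity \cite{folland}, $\lambda$ is smooth.

\medskip\noindent{\sl The plane.} For $|x|\ge R$, with $R$ large, $M=KI$ and $\lambda$ is bounded and harmonic. Apply the maximum principle to $\lambda-\varepsilon\log(|x|/R)$ and let $\varepsilon\downarrow0$. This gives $\lambda\le\max_{|x|=R}\lambda$ outside $\bB_R$. So $\lambda$ attains its maximum over $\RR^2$, and it is constant by Hopf's strong maximum principle \cite[Theorem 3.5]{GT}.

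\medskip\noindent{\sl The ball in $\RR^3$.} Let $h$ be a symmetric matrix with
\[
h(a,a)M(b,b)+h(b,b)M(a,a)-2h(a,b)M(a,b)=0\quad\text{for all }a,b.
\]
In an $M$-orthonormal basis that diagonalizes $h$, we get $h_{ii}+h_{kk}=0$ for $i\ne k$, so $h=0$. Consequently \eqref{e:lam} implies $|D^2\lambda|\le C|\nabla\lambda|$ on $U$. By Gronwall's inequality along rays, $\lambda$ is constant as soon as $g:=\nabla\lambda(0)$ vanishes. We perturb $F$ so as to force $g=0$.

After a substitution $F\mapsto L^{\mathsf T}F(L\,\cdot)$ we have $M(0)=I$. In these coordinates let
\[
P(x):=F(0)+DF(0)x+\tfrac13(0,x_1^3,x_2^3).
\]
Replace $F$ by $F+\chi(\cdot/r)(P-F)$, where $\chi$ is a smooth compactly supported function equal to $1$ near $0$. The change tends to $0$ in $C^1$ as $r\downarrow0$. So in the original coordinates the new mapping is tame for small $r$. Near the origin we now have
\[
M_{11}=M_{22}=M_{33}=1,\quad M_{12}=x_1^2/2,\quad M_{23}=x_2^2/2,\quad M_{13}=0.
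\]
Use \eqref{e:lam} with $(a,b)=(e_1,e_2)$, $(e_2,e_3)$, $(e_1,e_3)$, $(e_3,e_1+e_2)$ and $(e_2,e_1+e_3)$. Up to errors $O(|x|^2)$, this gives
\begin{gather*}
\lambda_{11}+\lambda_{22}=2g_2x_1,\qquad\lambda_{22}+\lambda_{33}=2g_3x_2,\qquad\lambda_{11}+\lambda_{33}=0,\\
\lambda_{12}=0,\qquad\lambda_{13}=g_1x_2.
\end{gather*}
Thus $\lambda_{11}=g_2x_1-g_3x_2$ and $\lambda_{22}=g_2x_1+g_3x_2$, with the same errors. At the origin, therefore,
\[
g_1=\partial_2\lambda_{13}=\partial_3\lambda_{12}=0,\quad g_2=\partial_1\lambda_{22}=\partial_2\lambda_{12}=0,\quad-g_3=\partial_2\lambda_{11}=\partial_1\lambda_{12}=0.\qedhere
\]
\end{proof}

Call a set $O\subset\UU(\RR^n)$ \emph{large} if it is open and every tame mapping is a limit of members of $O$, uniformly on all of $\RR^n$. Large sets are dense by Lemma~\ref{l:tame}.

\begin{proposition}[generic rigidity]\label{p:key}
Let $U\subset\RR^n$ be as in Proposition~\ref{p:factor}. There are large sets $O_m\subset\UU(\RR^n)$ such that every $F\in\bigcap_mO_m$ is rigid on $U$.
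\end{proposition}
\begin{proof}
Take a sequence $(\varphi_k)$ of test fields that separates the symmetric matrix-valued Radon measures on $U$. Put
\[
d_m(F):=\sup_{\mu\in\KK(F,U)}\ \max_{k,l\le m}\big|\scal\mu{\varphi_k}\scal{EF}{\varphi_l}-\scal\mu{\varphi_l}\scal{EF}{\varphi_k}\big|.
\]
By Lemma~\ref{l:compact}, $d_m$ is upper semicontinuous, so $O_m:=\{d_m<1/m\}$ is open. Let $F$ have the property in Proposition~\ref{p:factor}, and take $F_j$ from Proposition~\ref{p:imprint}. Every cluster point of a sequence $\mu_j\in\KK(F_j,U)$ is then a constant multiple of $EF$. By Lemma~\ref{l:compact}, $d_m(F_j)\to0$. Hence $O_m$ is large.

Finally, $d_m$ is nondecreasing in $m$. So all the $d_m$ vanish on $\bigcap_mO_m$, and there every $\mu\in\KK(F,U)$ is proportional to $EF$.
\end{proof}

Now let $\dim X\ge3$. A \emph{frame} is a mapping $\iota(\xi)=a+L\xi$, where $a\in X$ and $L\colon\RR^3\to X$ is a linear isometry. Frames are metrized by $\|a-a'\|+\|L-L'\|$. The \emph{slice} of $A$ along $\iota$ is $A^\iota:=L^*A\iota$. Slices of monotone mappings are monotone, and slices of tame mappings are tame.

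\begin{proposition}[generic slices]\label{p:slice}
Let $\dim X\ge3$, and let countably many large subsets of $\UU(\RR^3)$ be given. For most $A\in\MM(X)$, we have $A\in\UU(X)$, and the frames $\iota$ for which $A^\iota$ lies in all the given sets are dense.
\end{proposition}
\begin{proof}
Call a family of frames \emph{separated} if the vectors $a$ are bounded and the ranges of distinct frames are at distance at least some $t_0>0$ from each other.

\medskip\noindent{\sl Claim 1.} Some countable union of separated families is dense.

In finite dimensions, use singletons. Otherwise let $(a_\alpha,L_\alpha)$ be a dense family indexed by the ordinals $\alpha$ below the cardinal $\dim X$. Choose recursively a unit vector $e_\alpha$ orthogonal to $a_\beta$ and $\ran L_\beta$ for $\beta\le\alpha$, and to $e_\beta$ for $\beta<\alpha$. This is possible because these vectors span a subspace of dimension less than $\dim X$. For $k=1,2,\dots$, the family $\{(a_\alpha+e_\alpha/k,L_\alpha):\|a_\alpha\|\le k\}$ is separated with $t_0=1/k$. The union of these families is dense.

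\medskip
It now suffices to fix a separated family $\mathcal F$ and a large set $O$, and to prove the following.

\medskip\noindent{\sl Claim 2.} Arbitrarily near each tame $A$ there is $A'\in\MM(X)$ such that $B^\iota\in O$ for all $\iota\in\mathcal F$ and all $B\in\UU(X)$ near enough to $A'$.

Let $A$ be $\kappa$-Lipschitz and $c$-strongly monotone, and let $\|a\|\le R$ on $\mathcal F$. Take $0<t\le t_0$ and put $\varepsilon:=ct/2$. The mappings $A^\iota-K\Id$, $\iota\in\mathcal F$, are uniformly bounded, uniformly Lipschitz, and constant outside a common ball. So they form a totally bounded set in the uniform norm. As $O$ is large, there are mappings $F_\iota\in O$, only finitely many of them distinct, with $\sup_{\RR^3}|F_\iota-A^\iota|\le\varepsilon$.

Let $\Gamma\subset X\times X$ consist of the points
\[
\big(\iota\xi,\ A\iota\xi+L(F_\iota\xi-A^\iota\xi)\big)\qquad(\iota=(a,L)\in\mathcal F,\ \xi\in\RR^3),
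\]
together with the points $(x,Ax)$ for which $x$ is at distance at least $t$ from the ranges of all $\iota\in\mathcal F$. Two points that come from the same frame are monotonically related because $F_\iota$ is monotone. So are two points of $\gr A$. For any other pair $(x,u),(y,w)\in\Gamma$ we have $\|x-y\|\ge t$, whence
\[
\scal{x-y}{u-w}\ge c\|x-y\|^2-2\varepsilon\|x-y\|\ge0.
\]
Let $A'$ be a maximally monotone extension of $\Gamma$. For each $x\in X$ there is $(y,w)\in\Gamma$ with $\|y-x\|\le t$ and $\|w-Ax\|\le\kappa t+\varepsilon$. Since $J_{A'}(y+w)=y$ and $J_A(x+Ax)=x$,
\[
\sup_{z\in X}\|J_{A'}z-J_Az\|\le(2+\kappa)t+\varepsilon.
\]
This is as small as we like, and we take it to be at most $1/4$.

There are $s,\gamma>0$, independent of $\iota$, such that $F\in O$ whenever $F\in\UU(\RR^3)$ and $\|F-F_\iota\|_s\le\gamma$. Let $\omega$ be a common modulus of continuity of the $F_\iota$ on $\bB_{s+1}$. Put $\sigma:=\|\Id+A\|_{R+s+1}+\varepsilon$, and let $B\in\UU(X)$ satisfy $\|J_B-J_{A'}\|_\sigma\le\delta\le1/4$. Lemma~\ref{l:U}(i) gives $\|B-A\|_{R+s}\le3\kappa+2$.

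For $|\xi|\le s$, write $B^\iota\xi-F_\iota\xi=de$ with $d\ge0$ and $|e|=1$. Given $0<\tau\le1$, let $(y,w)\in\Gamma$ be the point corresponding to $\iota$ and $\xi+\tau e$. As in the proof of Lemma~\ref{l:U}(i), some $(y',w')\in\gr B$ satisfies $\|y'-y\|=\|w'-w\|\le\delta$. Hence
\[
0\le\scal{y'-\iota\xi}{w'-B\iota\xi}\le\tau\scal e{F_\iota(\xi+\tau e)-B^\iota\xi}+C\delta\le\tau\omega(\tau)-\tau d+C\delta,
\]
where $C$ does not depend on $B,\iota,\xi,\tau,\delta$. Choose $\tau$, and then $\delta$, so that $\omega(\tau)+C\delta/\tau\le\gamma$. Then $B^\iota\in O$ for every $\iota\in\mathcal F$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[generic indecomposability]\label{t:main}
Let $X$ be a real Hilbert space with $\dim X\ge2$. There is a residual set $G\subset\MM(X)$ of continuous, strictly monotone mappings $X\to X$ such that
\begin{enumerate}
\item every $A\in G$ is indecomposable on $X$;
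\item if $\dim X\ge3$, every $A\in G$ is indecomposable on every nonempty connected open subset of $X$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\alpha(x,y):=\scal{x-y}{Ax-Ay}$. For each $m$, the condition
\[
\inf\{\alpha(x,y):x,y\in\bB_m,\ \|x-y\|\ge1/m\}>0
\]
defines an open subset of $\UU(X)$ containing the tame operators. So most operators are strictly monotone members of $\UU(X)$. We obtain $G$ by imposing one more residual condition. If $X=\RR^2$, we require $A$ to be rigid on $\RR^2$ (Proposition~\ref{p:key}). If $\dim X\ge3$, we require a dense set of frames $\iota$ such that $A^\iota$ is rigid on all open balls of rational radius about $0$ (Propositions~\ref{p:key} and~\ref{p:slice}).

Let $A\in G$, and let $A=B+C$ on a connected open set $U$, with $B,C$ monotone and with $U=X$ if $\dim X=2$. Put $\beta(x,y):=\scal{x-y}{Bx-By}$, so that $0\le\beta\le\alpha$.

\medskip\noindent{\sl Claim 1.} $B$ and $C$ are continuous from the norm topology to the weak topology, and $\beta$ is continuous.

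Let $x_k\to x\in U$. The sequence $(Bx_k)$ is bounded by Fact~\ref{f:basic}(ii). If $b$ is a weak cluster point, then $\scal{y-x}{By-b}\ge0$ for $y\in U$. Adding $\scal{y-x}{Cy-Cx}\ge0$ and using \eqref{e:minty} gives $b+Cx=Ax$. So $b=Bx$, and the Claim follows.

\medskip\noindent{\sl Claim 2.} Each point of $U$ is the centre of an open ball $D$ on which $\beta=\lambda\alpha$ for a constant $\lambda\in[0,1]$.

In the plane this is \eqref{e:prop}. Let $\dim X\ge3$, and choose the radius $r$ of $D$ so that the concentric ball of radius $5r$ lies in $U$. Fix a rational $q\in(2r,3r)$. Given $x,y,z\in D$, there is a frame with $x=\iota0$, $y=\iota\xi$, $z=\iota\zeta$ and $|\xi|,|\zeta|<q$. Approximate it by frames $\iota_k$ for which $A^{\iota_k}$ is rigid on the open ball of radius $q$. For large $k$, $\iota_k$ maps this ball into $U$, and $B^{\iota_k},C^{\iota_k}$ are continuous on it by Claim~1. By \eqref{e:prop}, the identity
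\[
\beta(x,y)\,\alpha(x,z)=\beta(x,z)\,\alpha(x,y)
\]
holds with $\iota_k0,\iota_k\xi,\iota_k\zeta$ in place of $x,y,z$. By continuity it holds for $x,y,z$. So the symmetric function $\beta/\alpha$, defined on pairs of distinct points of $D$, has equal values on pairs with a common point. It is therefore constant.

\medskip
On $D$, the mapping $S:=B-\lambda A$ satisfies $\scal{x-y}{Sx-Sy}=0$. After translations, $D$ is centred at $0$ and $S0=0$. Then $\scal{Sx}x=0$ and $\scal{Sx}y=-\scal x{Sy}$ for $x,y\in D$. So $S$ is the restriction of a skew linear mapping, which is bounded because $S$ is locally bounded. On overlapping balls the constants $\lambda$ agree, by strict monotonicity, and then so do the skew affine mappings. Since $U$ is connected, $B=\lambda A+S$ on $U$ with one $\lambda$ and one $S$.
\end{proof}

In particular, operators that span extreme rays are dense in $\MM(X)$. The theorem also excludes the usual building blocks of splitting algorithms.

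\begin{corollary}[no structured summands]\label{c:struct}
Let $\dim X\ge2$. For most $A\in\MM(X)$ the following holds. If $A=A_1+\dots+A_p$ with monotone operators $A_i$, then $A_i=\lambda_iA+S_i$, where $\lambda_i\ge0$, $\sum_i\lambda_i=1$ and $S_i$ is skew affine. Moreover,
\begin{enumerate}
\item if $A_i$ is Lipschitz, then it is skew affine;
\item if $A_i=L^*BL$ with $L$ bounded, linear and not injective, then it is skew affine;
\item if $A_i$ is the subdifferential of a convex function, then it is constant. Thus $A$ is acyclic.
\end{enumerate}
The same holds for $A^{-1}$, so $A$ is not a nontrivial parallel sum $(B^{-1}+C^{-1})^{-1}$ either.
\end{corollary}
\begin{proof}
The form of the $A_i$ follows from Theorem~\ref{t:main}. In (ii), $\scal x{A_ix-A_i0}=0$ for $x\in\ker L$, so $\lambda_i=0$.

Let $\mathcal W$ be a linear space of continuous mappings $X\to X$ that is $F_\sigma$ for uniform convergence on bounded sets, and suppose that some $D\in\UU(X)$ is not in $\mathcal W$. Then $A+\varepsilon D\notin\mathcal W$ for $A\in\mathcal W$ and $\varepsilon>0$. So $\mathcal W\cap\UU(X)$ is of first category. We use this twice, with orthonormal vectors $e_1,e_2$ and $x_1:=\scal x{e_1}$.

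For (i), let $\mathcal W$ be the mappings that are Lipschitz on $\bB_1$, and let $Dx=x_1^{1/3}e_1$. For (iii), let $\mathcal W$ be the mappings with equal circulation around the unit square spanned by $e_1,e_2$ and around its translate by $\pi e_1$, and let $Dx=x+(\sin x_1)e_2$. This second space contains the continuous subdifferentials. Both spaces contain the skew affine mappings, and most $A$ lie in neither. So $\lambda_i=0$ in (i) and (iii). A skew affine gradient is constant.

Finally, $A\mapsto A^{-1}$ is an isometry of $\MM(X)$ onto itself, since $R_{A^{-1}}=-R_A$.
\end{proof}

Three examples mark the limits of Theorem~\ref{t:main}.

\begin{example}
\emph{Part (i) fails on the line.} A continuous, strictly increasing $A\colon\RR\to\RR$ is the nontrivial sum of $\max\{A,A(0)\}$ and $\min\{A-A(0),0\}$.
\end{example}

\begin{example}
\emph{Part (ii) fails in the plane: no continuous, strictly monotone $A\colon\RR^2\to\RR^2$ is indecomposable on the interior $U$ of a triangle.}

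Let $p_1,p_2,p_3$ be the vertices. Choose a dense sequence $(x_k)$ in $U$ so that no three of all these points are collinear. Apply Fact~\ref{f:rss} to $A$ on $\{p_1,p_2,p_3,x_1,\dots,x_k\}$, and let $B_k$ be the sum of the terms that stretch $[p_1,p_2]$. Then $B_k$ and $A-B_k$ are monotone on this set. The quantity $\scal{p_i-p_j}{B_kp_i-B_kp_j}$ equals that of $A$ on the edge $[p_1,p_2]$ and vanishes on the other two edges. These three numbers determine $B_k$ on the vertices up to a skew affine mapping, so we may take $B_kp_i$ independent of $k$. Monotonicity with respect to the vertices then bounds $B_kx_l$ for each $l$.

A diagonal subsequence yields monotone $B$ and $C=A-B$ on $\{p_i\}\cup\{x_l\}$. Extend both to maximally monotone operators. By Fact~\ref{f:basic}(ii) and \eqref{e:minty}, the extensions are single-valued on $U$ with sum $A$.

Suppose that $B=\lambda A+S$ on $U$. Let $v_i$ be the original value of $B$ at $p_i$ minus $\lambda Ap_i+Sp_i$. Compare $p_i$ with $p_i+t(y-p_i)$, where $y\in U$, and let $t\downarrow0$. Monotonicity of $B$ gives $\scal{p_i-y}{v_i}\ge0$, and that of $C$ gives the reverse inequality. So $v_i=0$. Now the edge $[p_1,p_2]$ gives $\lambda=1$ and the other edges give $\lambda=0$, a contradiction.
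\end{example}

\begin{example}\label{ex:grad}
\emph{The gradient of a strictly convex $C^1$ function $f$ is decomposable on every ball $U$.} Let $\ell$ be a nonconstant continuous affine function with $0\le\ell\le1$ on $U$, and put $B:=\ell\nabla f-f\nabla\ell$. With $D_f(y,x):=f(y)-f(x)-\scal{\nabla f(x)}{y-x}$, we have
\[
\scal{x-y}{Bx-By}=\ell(x)D_f(y,x)+\ell(y)D_f(x,y).
\]
The same formula holds for $\nabla f-B$, with $1-\ell$ in place of $\ell$. So both are monotone on $U$. The splitting is nontrivial, because the ratio of this expression to $\scal{x-y}{\nabla f(x)-\nabla f(y)}$ lies between $\ell(x)$ and $\ell(y)$.
\end{example}

\section{Foldings, prime mappings and Douglas--Rachford operators}\label{s:prime}

The Douglas--Rachford operator of a pair $B,C\in\MM(X)$ is $\frac12(\Id+R_CR_B)$. It equals $J_A$ exactly when $R_A=R_CR_B$. This leads to a second notion of splitting. In this section $n\ge2$.

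\begin{definition}
A mapping $T\in\NON(\RR^n)$ is prime if it is not an isometry, and if $T=T_1T_2$ with $T_1,T_2\in\NON(\RR^n)$ implies that $T_1$ or $T_2$ is an isometry.
\end{definition}

A \emph{folding} is a mapping $f\colon\RR^n\to\RR^n$ with bounded range that agrees with an isometry $g_P$ on each member $P$ of a locally finite tiling by compact convex $n$-polytopes, called \emph{cells}. The tiling need not be face-to-face. Foldings are nonexpansive.

A point is \emph{regular} for a mapping if the mapping agrees with an isometry near it. A continuous $h\colon\RR^n\to\RR^n$ is \emph{subordinate} to $f$ if every regular point of $f$ is regular for $h$. Such an $h$ agrees with an isometry on each cell. If $f=T_1T_2$ with nonexpansive factors, then $T_2$ preserves every distance that $f$ preserves, so $T_2$ is subordinate to $f$. We say that $h$ is \emph{$f$-trivial} on a set if, for some isometry $g$, either $h=g$ on that set or $h=gf$ on that set.

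\begin{definition}
A folding $f$ is locked on a bounded open set $W$ if no boundary point of $W$ is regular for $f$, and every $h$ subordinate to $f$ is $f$-trivial on a neighbourhood of $\overline W$.
\end{definition}

The following construction is due to Brehm \cite{brehm}. What we add is that, for generic data, it locks the folding.

Let $f$ be a folding and $a,b\in\RR^n$. For each cell put $a_P:=g_P^{-1}b$. Call $(a,b)$ \emph{generic} for $f$ if, for every cell $P$,
\begin{itemize}
\item $a_P\ne a$, and the bisecting hyperplane $H_P$ of $a$ and $a_P$ contains no vertex of $P$;
\item neither $a$ nor $a_P$ lies in the affine hull of a facet of $P$.
\end{itemize}
Almost every pair is generic. For such a pair put
\[
\psi(x):=|x-a|^2-|f(x)-b|^2,\qquad\Omega:=\{\psi<0\},\qquad\Sigma:=\{\psi=0\}.
\]
On $P$, $\psi$ agrees with the affine function $|x-a|^2-|x-a_P|^2$, which is negative at $a$ and vanishes on $H_P$. So along each ray from $a$, $\psi$ increases strictly through each of its zeros. Since $\psi(a)<0$ and $\psi(x)\to\infty$ as $|x|\to\infty$, each ray has exactly one zero. Thus $\Omega$ is bounded and star-shaped about $a$, and radial projection maps $\Sigma=\partial\Omega$ homeomorphically onto a sphere.

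If $P$ meets $\Sigma$, then $H_P$ cuts $P$ into two $n$-polytopes. Let $P^+:=P\setminus\Omega$, let $C_P$ be the cone with apex $a$ over $P\cap H_P$, and let $\sigma_P$ be the reflection in $H_P$. The cones $C_P$ tile $\overline\Omega$. Define
\[
f':=f\ \text{ outside }\Omega,\qquad f':=g_P\sigma_P\ \text{ on }C_P.
\]
The definitions are consistent, since for $x\in\Sigma$ each of them maps $[a,x]$ affinely onto $[b,f(x)]$. So $f'$ is a folding with $f'(a)=b$.

\begin{proposition}[locking]\label{p:lock}
Let $(a,b)$ be generic for the folding $f$.
\begin{enumerate}
\item $f'$ is locked on $\Omega$.
\item If $f$ is locked on $W$ and $a\in W$, then $f'$ is locked on $W\cup\Omega$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Each point of $\Sigma$ lies in some $P^+\cap C_P$, and $f'$ is given by different isometries on these two cells. So no point of $\Sigma$ is regular for $f'$.

Let $h$ be subordinate to $f'$. Two isometries that agree on a relatively open part of a hyperplane are equal, or differ by the reflection in that hyperplane. Hence, on $P^+\cup C_P$, either $h=g$ or $h=gf'$, for a unique isometry $g$. Call this alternative, together with $g$, the \emph{label} of $P$. The sets $P^+\cup C_P$ cover a neighbourhood of $\overline\Omega$, so it suffices to show that all labels are equal.

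Let $Z$ be the part of $\Sigma$ that lies in $(n-2)$-dimensional faces of cells. Since $H_P$ contains no vertex of $P$, the set $Z$ is a finite union of polytopes of dimension at most $n-3$; it is empty if $n=2$. Therefore $\Sigma\setminus Z$ is connected. It meets every cell that meets $\Sigma$.

A point $x\in\Sigma\setminus Z$ is either interior to a cell, or lies in exactly two cells $P,Q$, which near $x$ are the two sides of a hyperplane $H$. We need only show that such $P$ and $Q$ have the same label. If $g_P=g_Q$, then $H_P=H_Q$. All points near $x$ off this hyperplane are regular for $f'$, and the labels agree.

Otherwise $g_Q=g_P\sigma_H$, where $\sigma_H$ is the reflection in $H$, and $a_Q=\sigma_Ha_P$. Let $Y:=H\cap H_P=H\cap H_Q$, and let $H'$ be the affine hull of $Y$ and $a$. Near $x$, the cells $P^+,C_P,C_Q,Q^+$ are four sectors around $Y$. They are separated by walls lying in $H_P,H',H_Q,H$, in this order. These four hyperplanes are distinct:
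\begin{itemize}
\item only $H'$ contains $a$;
\item $H$ contains vertices of $P$ and of $Q$, so it is neither $H_P$ nor $H_Q$;
\item $H_P\ne H_Q$, because $a_P\notin H$ gives $a_P\ne a_Q$.
\end{itemize}
On crossing a wall, the isometry representing $h$ is either unchanged or composed with the reflection in that wall. Going once around $Y$, the product of the reflections used is the identity. Their number is even, and it cannot be two, as the hyperplanes are distinct. So none or all four are used. The same reasoning applies to $f'$, which uses $\sigma_P$ and hence all four. Thus $h$ is $f'$-trivial on the union of the four sectors, and the labels agree.

(ii) The boundary of $W\cup\Omega$ lies in $\Sigma\cup(\partial W\setminus\overline\Omega)$, so it contains no regular point of $f'$.

Let $h$ be subordinate to $f'$. By (i), $h=g$ or $h=gf'$ on an open set $N\supset\overline\Omega$. Define $\tilde h:=h$ outside $\Omega$, and on $\Omega$ put $\tilde h:=g$ or $\tilde h:=gf$, respectively. Then $\tilde h=g$, respectively $\tilde h=gf$, on all of $N$. It follows that $\tilde h$ is subordinate to $f$. So $\tilde h$ is $f$-trivial on an open set $N'\supset\overline W$.

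Some $x\in\Omega\cap\overline W$ is not regular for $f$. Indeed, if $\Omega\not\subset W$, then the connected set $\Omega$ meets $\partial W$. If $\Omega\subset W$ and all points of $\Omega$ were regular, then $\psi$ would be affine on $\overline\Omega$, zero on $\Sigma$ and negative at $a$, which is impossible.

Both descriptions of $\tilde h$ hold near $x$. Since $f$ is not an isometry near $x$, they involve the same alternative. Since $f$ maps neighbourhoods of $x$ onto sets with interior, they involve the same $g$. As $h=\tilde h$ and $f'=f$ outside $\Omega$, we conclude that $h$ is $f'$-trivial on $N\cup N'$.
\end{proof}

\begin{lemma}[denseness of locked foldings]\label{l:fold}
For each $r>0$, the foldings that are locked on some open set containing $\bB_r$ are dense in $\NON(\RR^n)$.
\end{lemma}
\begin{proof}
Let $T\in\NON(\RR^n)$, $s\ge r$ and $\varepsilon>0$. Start from the folding $x\mapsto(\operatorname{dist}(x_i,2\mathbb Z))_{i\le n}$. Apply the construction with a generic pair $(a,b)$ such that $|a|\le1$ and $|b|$ is so large that $\Omega\supset\bB_{s+1}$. The result is locked on $\Omega$.

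Let $y_1,\dots,y_p$ be distinct points forming an $\varepsilon$-net of $\bB_s$, and let $0<\theta<1$. For $i=1,\dots,p$ in turn, apply the construction with a pair $(a_i,b_i)$ that is generic for the current folding and close to $(y_i,\theta Ty_i)$. If these pairs are close enough, then $a_i\in\bB_{s+1}$ and $|b_i-b_j|<|a_i-a_j|$ for $i\ne j$. So step $i$ does not change the values at $a_1,\dots,a_{i-1}$.

The final folding $f$ satisfies $f(a_i)=b_i$ for all $i$. By Proposition~\ref{p:lock}, it is locked on a set containing $\bB_{s+1}$. For $\theta$ near $1$ and the pairs close enough, $\|f-T\|_s\le3\varepsilon$.
\end{proof}

\begin{theorem}[generic primality]\label{t:prime}
For $n\ge2$, most mappings in $(\NON(\RR^n),\rho)$ are prime.
\end{theorem}
\begin{proof}
For a factorization $T=T_1T_2$ in $\NON(\RR^n)$, consider the two numbers
\[
\max_{x,y\in\bB_m}\big(|x-y|-|T_2x-T_2y|\big),\qquad\max_{x,y\in\bB_m}\big(|T_2x-T_2y|-|Tx-Ty|\big).
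\]
They are nonnegative and nondecreasing in $m$. Let $e_m(T)$ be the supremum, over all factorizations, of the smaller one. We may normalize $T_20=0$ and $T_10=T0$. The Arzel\`a--Ascoli theorem then shows that $e_m$ is upper semicontinuous. It vanishes on the foldings of Lemma~\ref{l:fold} with $r=m$. So $\{e_m<1/m\}$ is open and dense.

Most $T$ have dense range. Indeed, the set of $T$ whose range meets a given open ball is open. It is dense by Kirszbraun's theorem: keep $T$ on $\bB_r$, and send a sufficiently distant point to the centre of the ball. The isometries form a closed set with empty interior.

Let $T$ have dense range, not be an isometry, and satisfy $e_m(T)<1/m$ for all $m$. For a given factorization, one of the two numbers is less than $1/m$ for infinitely many $m$, and so vanishes for all $m$. If it is the first, $T_2$ is an isometry. If it is the second, $T_1$ agrees on $\ran T_2$ with an isometry $g$. Then $\ran T_2=g^{-1}\ran T$ is dense, and $T_1=g$.
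\end{proof}

\begin{corollary}[most resolvents are not Douglas--Rachford operators]
Let $n\ge2$. For most $A\in\MM(\RR^n)$, if $J_A=\frac12(\Id+R_CR_B)$ with $B,C\in\MM(\RR^n)$, then $R_B$ or $R_C$ is an isometry.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{t:prime} with Fact~\ref{f:wang}.
\end{proof}

Longer products do not help, even approximately.

\begin{corollary}[products of a nowhere dense class]
Let $n\ge2$, and let $\mathcal L\subset\NON(\RR^n)$ be closed, nowhere dense, and stable under composition with isometries on either side. Then the set of all finite products of members of $\mathcal L$ is nowhere dense.
\end{corollary}
\begin{proof}
By Theorem~\ref{t:prime} and Baire's theorem, it suffices to show that a prime limit $T$ of such products lies in $\mathcal L$. Choose $x,y$ and $d$ with $|Tx-Ty|<d<|x-y|$. In each product near $T$, single out the first factor that brings the images of $x$ and $y$ to distance less than $d$. This writes the product as $S_kL_kH_k$, with $S_k,H_k$ nonexpansive and $L_k\in\mathcal L$. Normalize $H_k0=L_k0=0$ by translations and pass to a subsequence. We obtain $T=SLH$ with $L\in\mathcal L$ and
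\[
|Hx-Hy|\ge d\ge|LHx-LHy|.
\]
So neither $SL$ nor $LH$ is an isometry. By primality $H$ and $S$ are isometries, and $T\in\mathcal L$.
\end{proof}

\begin{example}
\emph{In infinite dimensions every $T\in\NON(X)$ that decreases some distance is a product of two nonexpansive mappings that each decrease some distance.} We use the interpolation in twice the dimension due to Alexander; see \cite[Theorem 1.3]{CTZ}. Let $Q\colon X\oplus X\to X$ be unitary and put $T_2x:=Q(x,Tx)/\sqrt2$. Then $\|T_2x-T_2y\|^2$ is the mean of $\|x-y\|^2$ and $\|Tx-Ty\|^2$. So $T_2$ is nonexpansive, and by Kirszbraun's theorem $T_2x\mapsto Tx$ extends to some $T_1\in\NON(X)$. If $\|Tx-Ty\|<\|x-y\|$, then
\[
\|T_1T_2x-T_1T_2y\|<\|T_2x-T_2y\|<\|x-y\|.
\]
\end{example}

\end{document}
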